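\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Uniqueness of power-law realizations\\ with generic kinetic orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns realization theory for power-law models of reaction networks, which are Nash systems when their exponents are rational. We consider any network which admits a nondegenerate positive steady state and in which every species influences itself and, directly or indirectly, a measured species. We show that, for generic parameters and initial states, an arbitrarily short exact record of the measured species determines the model. Every power-law system with the same output, and with neither more variables nor a larger dimension, arises from the model by a monomial change of variables on the whole state-space. The competing system may have any structure and any exponents, subject to a prescribed bound on the number of its monomials. The exceptional parameters lie on an algebraic hypersurface, so the result applies to rational exponents. If there are no linear conservation laws and the competing system has no more terms than the model, then the interaction graph is determined as well.
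\end{abstract}

\section{Introduction}

The subject of this paper is power-law systems, i.e.\ systems with positive states whose right-hand sides are linear combinations of monomials $x_1^{\theta_1}\cdots x_n^{\theta_n}$ with real exponents. They are the models of Biochemical Systems Theory \cite{savageau,voit}, where the exponents are called kinetic orders. They include S-systems and generalized mass-action systems. When the exponents are rational they are Nash systems, and they are the motivating example for the realization theory of N\v{e}mcov\'a, Petreczky and van Schuppen \cite{nps,np}.

N\v{e}mcov\'a and Petreczky \cite{np} proved that two minimal local Nash realizations of a response map become isomorphic after a shift by a short input and a restriction to small open sets. They expressed the hope that their results could be made global and applied to system identification. For the identification of a network, uniqueness up to a Nash isomorphism leaves the main question open. Such an isomorphism can mix the unmeasured species by arbitrary algebraic functions, and it preserves neither the kinetic orders nor the pattern of interactions. One wants to know whether the response determines the network itself.

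For recurrent neural networks the corresponding question was answered by Albertini and Sontag \cite{albertini}, and Defourneau and Petreczky \cite{defourneau} studied such networks through algebraic realization theory. For mass-action kinetics, different reaction networks can give the same differential equations \cite{craciun}. Identifiability of the parameters of given power-law models is examined in \cite{sorribas,srinath}. Jeronimo, P\'erez Mill\'an and Solern\'o \cite{jeronimo} identify the rate constants of a class of known mass-action networks of arbitrary size from few species. Recent work treats unknown functions inside a given model \cite{loman}, identification from one trajectory with a known dictionary of terms \cite{boulle}, and linear reductions of networks with generic parameters \cite{eilertsen}. Here the hidden species, the reactions and the exponents are all unknown. We are not aware of an earlier uniqueness theorem in this setting.

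A change of variables $z_i=c_ix_1^{\mu_{i1}}\cdots x_n^{\mu_{in}}$ maps power-law systems to power-law systems \cite{brenig,hernandez}, so this ambiguity cannot be avoided. We prove that it is generically the only one. Consider a network with $n$ species which admits a nondegenerate positive steady state, and in which every species influences itself and has a path of influence to a measured species. A single measured species is allowed. Fix a bound $M$ on the numbers of variables and monomials of competing systems. Let $\Sigma$ be a power-law model of the network whose kinetic orders, constant reaction rates and conserved totals avoid a certain algebraic hypersurface, which depends on $M$. The other rate constants are arbitrary. Let the initial state avoid a certain proper analytic subset of the state-space, and let $\Sigma'$ be a competing power-law system with the same response for small times. We obtain the following results.
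\\
1) The dimension of $\Sigma'$ is at least that of $\Sigma$. In the case of equality, $\Sigma'$ has at least $n$ variables.
\\
2) If both bounds are attained, then $\Sigma$ and $\Sigma'$ are related by a monomial change of variables. It is defined on the whole state-space and matches the initial states. Thus neither a shift nor a restriction is needed.
\\
3) If there are no linear conservation laws and $\Sigma'$ has no more variables and no more terms than $\Sigma$, then the change of variables is a renumbering combined with substitutions $x_i\mapsto c_ix_i^{\mu_i}$. In particular, the interaction graph is determined.
\\
4) If the kinetic orders are rational, then for almost all values of the other rate constants and of the initial state, $\Sigma$ is minimal among all Nash realizations of its response map.

The results hold for systems without inputs, where the data consist of one short time course. The hypersurface cannot be omitted, and it may contain the orders of mass-action kinetics.

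The proofs use several known ideas. Treating monomials as additional variables is standard for power-law systems \cite{brenig,hernandez}. Excluding first integrals by non-resonance of eigenvalues goes back to Poincar\'e. The freedom to vary the derivatives of the rates independently of the steady state is what Vassena and Stadler \cite{vassena} call parameter-richness. The lemma on logarithmic forms is due to Ax \cite{ax}, and our passage from generic to rational exponents is in the spirit of Zilber's uniform version of Ax's theorem \cite{zilber}. The new steps are Proposition \ref{prop:integrals}, which finds all logarithmic first integrals of a network, and Proposition \ref{prop:span}, which shows that those visible from the output already involve a full set of monomials.

Section \ref{sec:notation} fixes the notions and the assumptions. Section \ref{sec:steady} deals with the Jacobian at a steady state. The two new steps are carried out in Section \ref{sec:integrals} and Section \ref{sec:obs}, and they are combined in Section \ref{sec:generic}. The main theorems are stated and proved in Section \ref{sec:min}. Results quoted from the literature are collected in the Appendix.

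\section{Notation and terminology}\label{sec:notation}

For a vector $x$ we write $[x]$ for the diagonal matrix with diagonal $x$. The standard basis vectors are $e_i$. We use the same letter for a linear subspace and for its extensions of scalars.

A \emph{monomial} is a function $x^\theta=x_1^{\theta_1}\cdots x_m^{\theta_m}$ on $\R_{>0}^m$, where $\theta\in\R^m$. A \emph{power-law function} is a finite real linear combination of monomials. Distinct monomials are linearly independent, so its number of \emph{terms} is well defined. A monomial with non-negative integer exponents is called \emph{ordinary}.

\begin{definition}
A \emph{power-law system} with $m$ variables and input-space $U$ is a quadruple $\Sigma=(X,f,h,x_0)$ where
\begin{itemize}
\item[(i)] $x_0\in\R^m_{>0}$ and $X=(x_0+S)\cap\R^m_{>0}$ for a linear subspace $S\subseteq\R^m$,
\item[(ii)] for each $\alpha\in U$ the components of the vector field $f_\alpha:\R^m_{>0}\to S$ are power-law functions,
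\item[(iii)] the components of the output map $h$ are power-law functions.
\end{itemize}
We put $\dim\Sigma=\dim S$. The system has \emph{size at most $M$} if $m\le M$ and, for each $\alpha$, at most $M$ distinct monomials occur in $f_\alpha$ and $h$ together.
\end{definition}

For a piecewise-constant input $u=(\alpha_1,t_1)\cdots(\alpha_p,t_p)$, let $x(u)$ be the state reached from $x_0$ by following $f_{\alpha_1}$ for time $t_1$, then $f_{\alpha_2}$ for time $t_2$, and so on. Such states are called \emph{reachable}. Systems $\Sigma$ and $\Sigma'=(X',f',h',z_0)$ have the \emph{same local response} if, for some $\epsilon>0$, we have $h(x(u))=h'(z(u))$ whenever $t_1+\dots+t_p<\epsilon$ and both sides are defined. This holds if $\Sigma'$ is a local realization of the response map of $\Sigma$ in the sense of \cite{np}. A system without inputs is one for which $U$ is a single point.

If all exponents are rational, then $\Sigma$ is a Nash system in affine coordinates on $X$. As in \cite{np}, it is \emph{semi-algebraically reachable} if no non-zero Nash function on $X$ vanishes at all reachable states. It is \emph{semi-algebraically observable} if the components of $h$ and their iterated Lie derivatives generate an algebra of transcendence degree $\dim\Sigma$.

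\begin{definition}
Systems $\Sigma$, $\Sigma'$ with $n$ variables are \emph{monomially isomorphic} if there is a map $\phi(x)=(c_1x^{\mu_1},\dots,c_nx^{\mu_n})$, with $c_i>0$ and $\mu_1,\dots,\mu_n$ a basis of $\R^n$, such that $\phi(X)=X'$, $\phi(x_0)=z_0$ and
\[
\frac{\partial\phi}{\partial x}f_\alpha=f'_\alpha\circ\phi\quad(\alpha\in U),\qquad h=h'\circ\phi\quad\text{on }X.
\]
\end{definition}

A \emph{network} with $n$ species and $r$ reactions consists of a stoichiometric matrix $N\in\Z^{n\times r}$, a set $\mathcal D$ of pairs $(j,i)$, and a non-empty set $Y\subseteq\{1,\dots,n\}$ of measured species. A pair $(j,i)\in\mathcal D$ indicates that the rate of reaction $j$ depends on species $i$. Let $\A$ be the space of $r\times n$ matrices whose entries outside $\mathcal D$ are zero. Let $I$ be the set of reactions which depend on at least one species. Let $S$ be the image of $N$ and let $s=\dim S$. The \emph{interaction graph} has an edge $l\to i$ if $(j,l)\in\mathcal D$ and $N_{ij}\ne0$ for some $j$.

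A \emph{system on the network} is a power-law system with this subspace $S$ and with
\begin{equation}\label{eq:system}
f_\alpha(x)=Nv,\quad v_j=k_j(\alpha)x^{a_j},\quad h(x)=(x_i)_{i\in Y}.
\end{equation}
Here $k_j(\alpha)>0$, and $a_1,\dots,a_r$ are the rows of a real matrix $a\in\A$ of kinetic orders.

\begin{assumption}\label{ass}
Throughout the paper the network satisfies the following conditions.
\\ (A1) $Nv=0$ for some $v\in\R^r_{>0}$.
\\ (A2) For some $R\in\A$ the restriction of $NR$ to $S$ is invertible.
\\ (A3) Every vertex of the interaction graph has a loop.
\\ (A4) From every vertex there is a directed path to $Y$.
\end{assumption}

Conditions (A1) and (A2) together say that some system on the network has a nondegenerate positive steady state. The system under study need not have one. Condition (A3) follows from (A1) if every species is changed by some reaction and every reaction depends on the species which it consumes.

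We number the species so that the first $s$ rows of $N$ are independent. Then $x_1,\dots,x_s$ are coordinates on $S$ and on $X$, and on $X$ we have
\begin{equation}\label{eq:totals}
x_i=\ell_i(x_1,\dots,x_s)+\tau_i,\qquad i>s.
\end{equation}
The linear forms $\ell_i$ have rational coefficients and are non-zero by (A3). The numbers $\tau_i$ are the conserved totals. For a fixed input value $\alpha$, put $b=(k_j(\alpha))_{j\notin I}$. We call
\[
\gamma=(a,b,\tau)
\]
the \emph{parameter} of the system at $\alpha$. Only the entries of $a$ indexed by $\mathcal D$ count as coordinates. Notice that $\gamma$ does not contain the rate constants $k_j(\alpha)$ with $j\in I$. Vectors indexed by $I$ are extended by zero to all reactions.

Finally we recall differential forms. Let $F\supseteq\C$ be a field with a $\C$-derivation $D$ and field of constants $F_0$. Let $\Omega_F$ be its space of K\"ahler differentials over $\C$. For a subfield $\C\subseteq K\subseteq F$ we write $\Omega_K$ for the $F$-span of the $dg$, $g\in K$. Its dimension is the transcendence degree of $K$ over $\C$, and $\Omega_F/\Omega_K=\Omega_{F/K}$. The Lie derivative is given by
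\[
\Lie(g\,dg')=Dg\,dg'+g\,d(Dg').
\]
A \emph{logarithmic integral} of $F$ is a form $\omega=\sum_p c_p\,dg_p/g_p$, with $c_p\in\C$ and $g_p\in F\setminus\{0\}$, such that $\omega(D)=\sum_pc_pDg_p/g_p=0$. It satisfies $\Lie\omega=d(\omega(D))=0$.

\begin{proposition}\label{prop:descent}
Let $\Lie\eta_1=\dots=\Lie\eta_d=0$. Every $\Lie$-stable subspace of the $F$-span of the $\eta_j$ is spanned by $F_0$-linear combinations of them. Every element of this span which is annihilated by $\Lie$ is such a combination.
\end{proposition}
\begin{IEEEproof}
We may assume that the $\eta_j$ are linearly independent. Then $\Lie$ acts on coefficient vectors by $D$, which gives the second claim. For the first, take the reduced echelon basis of the subspace. The derivative of a basis vector lies in the subspace and has all pivot coordinates zero, so it is zero.
\end{IEEEproof}

\section{Linearization at steady states}\label{sec:steady}

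Let $\E=\A\times\C^n\times\ker N$, with coordinates $(a,x,v)$. We regard it as a complex linear space defined over $\Q$, with field of rational functions $\Q(\E)$. Put
\[
G=N[v]a,\qquad R=[v]a[x]^{-1},\qquad J=NR=G[x]^{-1}.
\]
Thus $J$ is the Jacobian of \eqref{eq:system} at a steady state $x$ with rates $v$. Its image lies in $S$. We denote its restriction to $S$ by $J_S$.

\begin{proposition}\label{prop:linear}
The following statements hold over $\Q(\E)$.
\\ \emph{(i)} All $v_j$ are non-zero, $G_{il}\ne0$ for every edge $l\to i$, and $J_S$ is invertible.
\\ \emph{(ii)} If $\xi\in S$ and $(J^p\xi)_i=0$ for all $p\ge0$ and $i\in Y$, then $\xi=0$.
\end{proposition}
\begin{IEEEproof}
\emph{(i)} Take $v$ from (A1) and $x=(1,\dots,1)$. Then $G=J=NR$, and $R$ ranges over all of $\A$ as $a$ does. Now use (A2) and the definition of an edge.

\emph{(ii)} The vectors $\xi$ in question form a $J$-invariant subspace of $S$. Suppose that it is non-zero. Over an algebraic closure it contains an eigenvector $\xi$, with eigenvalue $\lambda\ne0$. Put $\rho=[x]^{-1}\xi$, so that $G\rho=\lambda[x]\rho$. The support $Z$ of $\rho$ is disjoint from $Y$. Normalize $\rho_{i_0}=1$ for some $i_0\in Z$. The elements
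\[
x_i=(G\rho)_i/(\lambda\rho_i),\qquad i\in Z,
\]
are algebraically independent over $\Q(a,v)$. They lie in the extension generated by the $|Z|$ elements $\lambda$ and $\rho_i$, $i\in Z\setminus\{i_0\}$, so these are algebraically independent too. In particular, the $\rho_l$ with $l\in Z$ are linearly independent over $\Q(a,v)$. For $i\notin Z$ we have $\sum_{l\in Z}G_{il}\rho_l=0$, hence $G_{il}=0$ for all $l\in Z$. By (i), no edge leaves $Z$. This contradicts (A4).
\end{IEEEproof}

By (A2), the columns of $N$ indexed by $I$ span $S$. Hence the linear map which sends $(a,x,v)\in\E$ to $\gamma=(a,(v_j)_{j\notin I},\tau)$, with $\tau$ given by \eqref{eq:totals}, is surjective. Let $\E_\gamma$ be its fibre.

\begin{definition}
A parameter $\gamma$ is \emph{regular} if $x_1,\dots,x_n$ are pairwise non-proportional on $\E_\gamma$ and the statements of Proposition \ref{prop:linear} hold over $\C(\E_\gamma)$. It is \emph{generic} if its coordinates are algebraically independent over $\Q$.
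\end{definition}

There is a non-zero polynomial $q_0\in\Q[\gamma]$ such that $q_0(\gamma)\neq0$ implies regularity. Indeed, non-proportionality fails only on finitely many rational hyperplanes in $\tau$. The other conditions hold as soon as a certain non-zero polynomial on $\E$, a product of numerators of entries and minors, does not vanish identically on $\E_\gamma$. In particular, a generic $\gamma$ is regular. For generic $\gamma$, restriction embeds $\Q(\E)$ into $\C(\E_\gamma)$.

\begin{proposition}\label{prop:eigen}
Let $\gamma$ be regular. The eigenvalues $\lambda_1,\dots,\lambda_s$ of $J_S$ in an algebraic closure of $\C(\E_\gamma)$, listed with multiplicity, are linearly independent over $\C$.
\end{proposition}
\begin{IEEEproof}
We have $\C(\E_\gamma)=k(x_1,\dots,x_s)$, where $k=\C(v)$ contains the entries of $G$ and $x_1,\dots,x_s$ are algebraically independent over $k$. Each of $x_1,\dots,x_n$ is a polynomial of degree one. For $1\le p\le s$, the $p$th elementary symmetric function of the eigenvalues is
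\[
\chi_p=\sum_{|Z|=p}\det G_Z\prod_{i\in Z}x_i^{-1},
\]
where $G_Z$ is the principal submatrix on $Z\subseteq\{1,\dots,n\}$.

Fix $l$, and let $c\ne0$ be the constant coefficient of the minimal polynomial of $\lambda_l$ over $\C(\E_\gamma)$. The eigenvalues are integral over the integrally closed ring $k[x_1,\dots,x_s,(x_1\cdots x_n)^{-1}]$, so $c$ belongs to this ring. All $\chi_p$ have negative degree. Hence all eigenvalues have positive value under an extension of the valuation $-\deg$, and $c$ has negative degree. So $c$ is not a polynomial, and it has a pole along some hyperplane $x_i=0$. Consequently the $x_i$-adic valuation has an extension $\ord$ with $\ord\lambda_l<0$.

By non-proportionality, $\ord\chi_p\ge-1$ for every $p$. Moreover $\ord\chi_1=-1$, since $G_{ii}\neq0$ by (A3). Thus some eigenvalue has order at most $-1$. If exactly $p$ eigenvalues have negative order, then the sum of their orders is $\ord\chi_p\ge-1$. Therefore $p=1$, and $\lambda_l$ is the only eigenvalue of negative order. It cannot be a $\C$-linear combination of the others.
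\end{IEEEproof}

\section{Logarithmic first integrals}\label{sec:integrals}

Fix a regular $\gamma$. We now treat the non-constant rates as independent variables. Let
\[
L=\C(x_1,\dots,x_s,\ v_j:j\in I)
\]
be the field of rational functions, and let $\bar L$ be its algebraic closure. Define $x_i$ for $i>s$ by \eqref{eq:totals}, put $v_j=b_j$ for $j\notin I$, and write $f=Nv$. The dynamics \eqref{eq:system} is described by the derivation
\[
Dx=f,\qquad Dv=[v]a[x]^{-1}f,
\]
which extends uniquely to $\bar L$. With $J$ defined over $L$ by the same formula as before, $Df=Jf$. The forms
\[
\omega_j=\frac{dv_j}{v_j}-\sum_{i=1}^na_{ji}\frac{dx_i}{x_i},\qquad j\in I,
\]
are logarithmic integrals. One may think of $\omega_j$ as $d\log k_j$. Let $T$ be their span.

The $\omega_j$ and $dx_1,\dots,dx_s$ form a basis of $\Omega_L$. Let $\delta_1,\dots,\delta_s$ be the derivations dual to $dx_1,\dots,dx_s$ in this basis. They are the partial derivatives along $X$ at fixed rate constants. For $d\in\C^n$,
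\begin{equation}\label{eq:residue}
\textstyle\sum_id_i\,dx_i/x_i\in T\quad\Longrightarrow\quad d=0.
\end{equation}
Indeed, such a form is also in the span of $dx_1,\dots,dx_s$, so it is zero, and its residue along $x_i=0$ is $d_i$.

The functions $f_1,\dots,f_s$ are affine in $(v_j)_{j\in I}$, with independent linear parts. Let $\Oo$ be the localization of $\C[x_1,\dots,x_s,v_j:j\in I]$ at the prime ideal which they generate. It is a regular local ring with maximal ideal $\mm=(f_1,\dots,f_s)$ and residue field $\C(\E_\gamma)$. The $x_i$ and $v_j$ are units, and $D\Oo\subseteq\mm$.

\begin{proposition}\label{prop:integrals}
If $\gamma$ is regular, then every logarithmic integral of $\bar L$ belongs to $T$.
\end{proposition}
\begin{IEEEproof}
We first linearize $D$ formally. Since $D\Oo\subseteq\mm$ and $Df=Jf$, the derivation $D$ acts linearly on $\mm^p/\mm^{p+1}$, with eigenvalues $\nu\cdot\lambda$, where $\nu\in\Z_{\ge0}^s$ and $|\nu|=p$. By Proposition \ref{prop:eigen} these are non-zero for $p\ge1$. Hence $D$ is bijective on the maximal ideal of the completion $\hat\Oo$. It follows that $\Lambda_0=\ker D\subseteq\hat\Oo$ maps isomorphically onto the residue field. So $\hat\Oo=\Lambda_0[[f_1,\dots,f_s]]$.

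Extend scalars to the algebraic closure $\Lambda$ of $\Lambda_0$, and regard the $\lambda_l$ as elements of $\Lambda$. They are distinct, and $\nu\cdot\lambda\ne\lambda_l$ for $|\nu|\ge2$. Thus $D-\lambda_l$ is bijective on the square of the maximal ideal. The eigenvectors of the linear part of $D$ can therefore be corrected to formal coordinates $\zeta_1,\dots,\zeta_s$ with $D\zeta_l=\lambda_l\zeta_l$.

Order $\Q^s$ lexicographically. Let $H$ be the field of series $\sum c_\nu\zeta^\nu$ with $c_\nu\in\Lambda$ and well-ordered support in $\Q^s$. It contains $\Lambda[[\zeta]]$, and it is algebraically closed by Theorem \ref{thm:hahn}. The commuting derivations $\partial_l=\zeta_l\,\partial/\partial\zeta_l$ act on $H$ termwise, and $\sum_l\lambda_l\partial_l$ extends $D$. Its field of constants is $\Lambda$, by Proposition \ref{prop:eigen}. Extend the inclusion $L\subseteq H$ to $\bar L$. This embedding commutes with $D$, because derivations extend uniquely to algebraic extensions.

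Let $\omega=\sum_pc_p\,dg_p/g_p$ be a logarithmic integral of $\bar L$. Then $D(\omega(\partial_l))=\partial_l(\omega(D))=0$, so the series $\omega(\partial_l)$ equals its constant term. The constant term of $\partial_lg_p/g_p$ is the $l$th coordinate of the least exponent of $g_p$, which is a rational number. Hence $\omega(\partial_l)\in\C$. Now
\[
0=\omega(D)=\textstyle\sum_l\lambda_l\,\omega(\partial_l),
\]
and Proposition \ref{prop:eigen} gives $\omega(\partial_l)=0$ for all $l$.

The restrictions of $\partial_1,\dots,\partial_s$ to $L$ are linearly independent over $H$, since $\det(\partial_lf_i)_{l,i\le s}$ is $\zeta_1\cdots\zeta_s$ times a unit. So the forms which vanish on all of them constitute a space of dimension at most $|I|$. By the preceding paragraph this space contains $\omega$ and the $|I|$ independent forms $\omega_j$. Therefore $\omega\in T$.
\end{IEEEproof}

\begin{corollary}\label{cor:constants}
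If $\gamma$ is generic, then the field of constants of $\bar L$ is $\C$.
\end{corollary}
\begin{IEEEproof}
Let $F_0$ be this field, and suppose that $g\in F_0\setminus\C$. Then $dg/g$ is a non-zero logarithmic integral. By Propositions \ref{prop:integrals} and \ref{prop:descent} it is a non-trivial $F_0$-linear combination of the $\omega_j$. It vanishes in $\Omega_{\bar L/F_0}$. Theorem \ref{thm:ax} yields a non-zero $(c,d)\in\Z^I\times\Z^n$ such that $v^cx^d$ is algebraic over $F_0$, and hence constant. Its logarithmic differential is
\[
\textstyle\sum_jc_j\omega_j+\sum_i(a^\top c+d)_i\,dx_i/x_i,
\]
and it lies in $T$ by Proposition \ref{prop:integrals}. So $a^\top c+d=0$ by \eqref{eq:residue}. Since the coordinates of $a$ are algebraically independent and every row indexed by $I$ contains one of them, $c=0$ and $d=0$. This is a contradiction.
\end{IEEEproof}

\section{Observability}\label{sec:obs}

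Let $K\subseteq L$ be the field generated over $\C$ by the derivatives $D^px_i$, where $p\ge0$ and $i\in Y$.

\begin{proposition}\label{prop:rank}
Let $\gamma$ be regular. Among these generators there are $g_1,\dots,g_s$ such that $\det(\delta_lg_i)$ is a unit of $\Oo$. Consequently,
\begin{equation}\label{eq:split}
\Omega_K=\operatorname{span}(dg_1,\dots,dg_s)\oplus(T\cap\Omega_K),
\end{equation}
and $T\cap\Omega_K$ has codimension $s$ in $\Omega_K$.
\end{proposition}
\begin{IEEEproof}
The constant vectors $\delta_lx$ form a basis of $S$, and $\delta_lf=J\delta_lx$. From $Df=Jf$ and $D\Oo\subseteq\mm$ we obtain by induction that $D^px\equiv J^{p-1}f$ modulo $\mm^2$ for $p\ge1$. Hence
\[
\delta_lD^px\equiv J^p\delta_lx\pmod{\mm},\qquad p\ge0.
\]
The first claim now follows from statement (ii) of Proposition \ref{prop:linear}. It shows that the $dg_i$ form a basis of $\Omega_L/T$, which gives \eqref{eq:split}.
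\end{IEEEproof}

Let $\gamma$ be generic and put
\[
\Gamma=\{c\in\C^I:\textstyle\sum_jc_j\omega_j\in\Omega_K\}.
\]
By Proposition \ref{prop:descent} and Corollary \ref{cor:constants}, the forms $\sum_jc_j\omega_j$ with $c\in\Gamma$ span $T\cap\Omega_K$. In general $\Gamma\ne\C^I$, because the units of hidden species may be invisible from the output. With respect to the $dv_j/v_j$ and $dx_i/x_i$, the form $\sum_jc_j\omega_j$ has the coefficient vector $(c,-a^\top c)$. The next proposition says that, whichever power products $v^cx^d$ are used to write all these forms, their exponents as functions of $x$ span $\R^n$.

\begin{proposition}\label{prop:span}
Let $\gamma$ be generic. Let $P\subseteq\Q^I\times\Q^n$ be a subspace whose complex span contains $(c,-a^\top c)$ for every $c\in\Gamma$. Then the vectors $a^\top c+d$, $(c,d)\in P$, span $\R^n$.
\end{proposition}
\begin{IEEEproof}
We will prove that every $(\sigma,\rho)\in\Q^I\times\Q^n$ orthogonal to $P$ satisfies
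\begin{equation}\label{eq:claim}
N[v]\sigma=0,\qquad[x]\rho\in S
\end{equation}
over the residue field $\C(\E_\gamma)$. Let us first see that this suffices. By linearity, \eqref{eq:claim} then holds for all real vectors orthogonal to $P$. If $\rho\in\R^n$ is orthogonal to all $a^\top c+d$, then $(a\rho,\rho)$ is orthogonal to $P$. So $[x]\rho\in S$ and $J[x]\rho=N[v]a\rho=0$. As $J_S$ is invertible, $\rho=0$.

To prove \eqref{eq:claim} we construct a symmetry of $D$. Put $\kappa=\sigma-a\rho\in\C^I$. Then $c\cdot\kappa=0$ for all $c\in\Gamma$. By Proposition \ref{prop:rank} there is a unique $\C$-derivation $w$ of $L$ with
\[
w(g_i)=0\quad(i\le s),\qquad\omega_j(w)=\kappa_j\quad(j\in I),
\]
and Cramer's rule shows that $w\Oo\subseteq\Oo$. By \eqref{eq:split}, $w$ vanishes on $K$. Since $DK\subseteq K$, so does the commutator $[D,w]$. Furthermore,
\[
\omega_j([D,w])=D(\omega_j(w))-(\Lie\omega_j)(w)=0.
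\]
The $dg_i$ and $\omega_j$ span $\Omega_L$, and therefore $[D,w]=0$.

Put $\xi=w(x)\in S$. The definition of $w$ gives
\begin{equation}\label{eq:wv}
w(v)=[v]\sigma+R(\xi-[x]\rho).
\end{equation}
The entries of $Nw(v)=w(f)=D\xi$ lie in $\mm$. Hence, modulo $\mm$,
\begin{equation}\label{eq:xi}
\xi=\Pi[x]\rho-J_S^{-1}N[v]\sigma,\qquad\Pi=J_S^{-1}J.
\end{equation}

Next, $w$ preserves the trace of the Jacobian at steady states. To see this, regard $f$ as the vector $(f_1,\dots,f_s)$ and write $w(f)=Bf$ with an $s\times s$ matrix $B$ over $\Oo$. Comparing $wDf$ and $Dwf$ modulo $\mm^2$ gives $w(J_S)\equiv BJ_S-J_SB$ modulo $\mm$. Since $\tr J_S=\tr J$, we get $w(\tr J)\in\mm$. Now $\tr J=\sum_{i,j}N_{ij}R_{ji}$ and $R_{ji}=a_{ji}v_j/x_i$. So, modulo $\mm$,
\begin{equation}\label{eq:trace}
\sum_iJ_{ii}\frac{\xi_i}{x_i}=\sum_{i,j}N_{ij}R_{ji}\frac{w(v_j)}{v_j}.
\end{equation}

Let $k_1$ be the subfield of $\C(\E_\gamma)$ generated over $\Q$ by the entries of $R$ and $v$. Because $\gamma$ is generic, we may regard it as a subfield of $\Q(\E)$. The map $(a,x,v)\mapsto(R,x,v)$ is a birational automorphism of $\E$. Hence all $n$ elements $x_1,\dots,x_n$ are algebraically independent over $k_1$.

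The matrices $J$, $J_S^{-1}$ and $\Pi$ have entries in $k_1$, and $\sigma,\rho$ are rational. By \eqref{eq:xi} and \eqref{eq:wv}, the residues of $\xi_i$ and of the right-hand side of \eqref{eq:trace} are polynomials in $k_1[x_1,\dots,x_n]$. By (A3), $J_{ii}\ne0$. So \eqref{eq:trace} forces $x_i$ to divide $\xi_i$ for every $i$. In view of \eqref{eq:xi}, this means that
\[
N[v]\sigma=0,\qquad\Pi_{il}\rho_l=0\quad(i\ne l).
\]
Suppose that $\rho_l\ne0$. Then $\Pi e_l\in S$ is a multiple of $e_l$. It is non-zero since $J_{ll}\ne0$. Thus $e_l\in S$ whenever $\rho_l\ne0$, and \eqref{eq:claim} follows.
\end{IEEEproof}

\section{Generic trajectories}\label{sec:generic}

A real point $\pi=(a,x_0,v_0)\in\A\times\R^n_{>0}\times\R^r_{>0}$ determines a system without inputs on the network, namely the one with initial state $x_0$ and initial rates $v_0$. Denote its state-space by $X$, and the germs at $t=0$ of its trajectory and its output by $x(t)$ and $y(t)$.

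\begin{theorem}\label{thm:generic}
Let the coordinates of $\pi$ be algebraically independent over $\Q$. Let $z(t)$ be an analytic germ in $\R^m_{>0}$ which lies in an affine subspace of dimension $s'$. Suppose that the components of $y$ and all their derivatives belong to a field
\[
L'=\C(z_1,\dots,z_m,z^{\theta_1},\dots,z^{\theta_d}),\qquad\theta_j\in\R^m,
\]
of meromorphic germs. Then the following statements hold.
\\ \emph{(i)} $s'\ge s$.
\\ \emph{(ii)} If $s'=s$, then there is a real $n\times m$ matrix $\mu$ of rank $n$ such that
\begin{equation}\label{eq:mu}
[x]^{-1}\dot x=\mu\,[z]^{-1}\dot z.
\end{equation}
\emph{(iii)} Every power-law function which vanishes along $x(t)$ vanishes on $X$.
\end{theorem}
\begin{IEEEproof}
The parameter $\gamma$ and the initial values of $x_1,\dots,x_s$ and $v_j$, $j\in I$, arise from $\pi$ by an invertible $\Q$-linear map. So they are algebraically independent, and $\gamma$ is generic.

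Consider finitely many distinct ordinary monomials in the generators of $L$. By Corollary \ref{cor:constants} and Theorem \ref{thm:wronskian}, their Wronskian with respect to $D$ is non-zero. It is a rational function with coefficients in $\Q(\gamma)$, so it does not vanish at the initial values. Hence the monomials stay linearly independent along the trajectory. Thus evaluation along the trajectory embeds $(L,D)$ into the field of meromorphic germs with the derivation $d/dt$. Let $F$ be the algebraic closure of the latter field. Its field of constants is $\C$. We work in $\Omega_F$, and we have $K\subseteq L\cap L'$.

\emph{(i)} Let $T'$ be the span of the logarithmic integrals
\[
\eta_j=\frac{d(z^{\theta_j})}{z^{\theta_j}}-\sum_i\theta_{ji}\frac{dz_i}{z_i}.
\]
The space $\Omega_{L'}$ is spanned by $T'$ and the $dz_i$, and the $dz_i$ span a space of dimension at most $s'$. So $T'$ has codimension at most $s'$ in $\Omega_{L'}$. Therefore $T'\cap\Omega_K$ has codimension at most $s'$ in $\Omega_K$.

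By Proposition \ref{prop:descent}, $T'\cap\Omega_K$ is spanned by $\C$-linear combinations $\eta$ of the $\eta_j$. Such an $\eta$ vanishes in $\Omega_{F/K}$. By Theorem \ref{thm:ax}, it is a $\C$-linear combination of forms $dg/g$ with $g$ algebraic over $K$. So it is a logarithmic integral of $\bar L$, and Proposition \ref{prop:integrals} gives
\begin{equation}\label{eq:incl}
T'\cap\Omega_K\subseteq T\cap\Omega_K.
\end{equation}
The right-hand side has codimension $s$ in $\Omega_K$ by Proposition \ref{prop:rank}. Hence $s'\ge s$.

\emph{(ii)} If $s'=s$, then \eqref{eq:incl} is an equality. Let $P$ be the $\Q$-span of those $(c,d)\in\Z^I\times\Z^n$ for which the germ $v^cx^d$ is a constant times a monomial in $z$. Let $c\in\Gamma$. The form $\sum_jc_j\omega_j$ lies in $T'$, so by Proposition \ref{prop:descent} it equals a $\C$-linear combination of the $\eta_j$. This is a linear relation among the logarithmic differentials of the $v_j$, $x_i$, $z_i$ and $z^{\theta_j}$. Apply Theorem \ref{thm:ax} over $\C$ to this relation and project to the coordinates belonging to $v$ and $x$. It follows that $(c,-a^\top c)$ lies in the complex span of $P$.

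For $(c,d)\in P$, the germ $(a^\top c+d)\cdot[x]^{-1}\dot x$ is a real linear combination of the $\dot z_i/z_i$. By Proposition \ref{prop:span}, so is every $\dot x_i/x_i$. This gives \eqref{eq:mu}. The germs $\dot x_i/x_i$ are linearly independent over $\C$ by Proposition \ref{prop:integrals} and \eqref{eq:residue}. Thus $\mu$ has rank $n$.

\emph{(iii)} Let $g$ be such a function. Apply the proof of (i) to $z=x$, with a list of exponents $\theta_j$ containing the $a_j$ and the exponents of $g$. By \eqref{eq:incl}, $T'$ has codimension exactly $s$ in $\Omega_{L'}$. So $dx_1,\dots,dx_s$ form a basis of $\Omega_{L'}/T'$. Let $\delta_1',\dots,\delta'_s:L'\to F$ be the dual derivations. They annihilate the $\eta_j$. By the chain rule, every polynomial $\psi$ in the functions $x_i^{\pm1}$ and $x^{\theta_j}$ satisfies
\[
\delta'_l\big(\psi(x(t))\big)=\frac{\partial(\psi|_X)}{\partial x_l}(x(t)).
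\]
These polynomials form a ring which is closed under the partial derivatives along $X$. Hence all partial derivatives of $g|_X$, of all orders, vanish at $x_0$. Since $X$ is convex and $g$ is analytic, $g|_X=0$.
\end{IEEEproof}

The hypothesis on $z$ holds whenever $z$ is the trajectory of a system with output $y$ whose right-hand sides and outputs are quotients of power-law functions. So Theorem \ref{thm:generic} also covers competing models with Michaelis--Menten or Hill kinetics.

\section{Minimal realizations}\label{sec:min}

Theorem \ref{thm:generic} excludes rational kinetic orders. We now replace algebraic independence by a polynomial inequation, allow inputs, and obtain the isomorphism on the whole state-space.

\begin{theorem}\label{thm:main}
Let the network satisfy Assumption \ref{ass} and let $M$ be a positive integer. There is a non-zero polynomial $q\in\Q[\gamma]$ with the following property.

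Let $\Sigma=(X,f,h,x_0)$ be a system on the network whose parameter $\gamma$ at some $\alpha\in U$ satisfies $q(\gamma)\ne0$. Then there is a power-law function $\Delta$, determined by $M$, $a$, $k(\alpha)$ and $X$, which is not identically zero on $X$ and for which the statements below are true. In them we assume that $\Delta$ is non-zero at some reachable state, for example at $x_0$, and that $\Sigma'$ is a power-law system of size at most $M$ with the same local response as $\Sigma$.
\\
\emph{(i)} $\dim\Sigma'\ge s$. If $\dim\Sigma'=s$, then $\Sigma'$ has at least $n$ variables.
\\
\emph{(ii)} If $\dim\Sigma'\le s$ and $\Sigma'$ has at most $n$ variables, then $\Sigma$ and $\Sigma'$ are monomially isomorphic.
\\
\emph{(iii)} Suppose that $s=n$, that $\Sigma'$ has at most $n$ variables, and that the number of terms of $f'_\alpha$, summed over its components, is at most that of $f_\alpha$. Then, after the variables of $\Sigma'$ are renumbered, the isomorphism has the form $z_i=c_ix_i^{\mu_i}$ with real $\mu_i\neq0$. For $i\ne l$, the $i$th component of $f'_\alpha$ depends on $z_l$ if and only if $l\to i$ is an edge of the interaction graph.
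\end{theorem}

\begin{IEEEproof}
We first construct $q$ and $\Delta$. Put $M'=M+nr+1$. Call a point $\pi=(a,x_0,v_0)$ \emph{good} if the system without inputs which it determines has the following three properties.
\\
(G1) Every power-law system without inputs, of size at most $M$ and with output $y(t)$, has dimension at least $s$. If its dimension is $s$, then its trajectory satisfies \eqref{eq:mu} for some $\mu$ of rank $n$.
\\
(G2) Every power-law function with at most $M'$ terms which vanishes along $x(t)$ vanishes on $X$.
\\
(G3) The differentials at $x_0$ of the outputs and their iterated Lie derivatives, restricted to $S$, span the dual of $S$.

A point with algebraically independent coordinates is good. Indeed, (G1) and (G2) follow from Theorem \ref{thm:generic}, because the field generated by the variables and the monomials of a competing system is closed under $d/dt$. Property (G3) follows from Proposition \ref{prop:rank}, because $\det(\delta_lg_i)$ is a non-zero rational function over $\Q(\gamma)$.

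The set of good points is semi-algebraic over $\Q$. To see this, rescale the variables of a competing system so that $z_0=(1,\dots,1)$. The system is then described by matrices of exponents and coefficients of bounded format. It suffices to consider systems whose subspace is spanned by the coefficient vectors of the vector field, so that the dimension is the rank of a matrix. Write the function in (G2) as $\sum_pc_p(x/x_0)^{\theta_p}$, with componentwise division. The Taylor coefficients at $t=0$ of both outputs, of both sides of \eqref{eq:mu}, and of this function along $x(t)$ are polynomials over $\Q$ in these data, $\mu$, $\pi$ and the $1/x_{0,i}$. The same holds for the Taylor coefficients of the function on $X$ at $x_0$, and for the differentials in (G3). Thus each identity of analytic functions in (G1) and (G2), and the negation of (G3), is a system of polynomial equations in finitely many unknowns. By Hilbert's basis theorem each such system is equivalent to a finite one. The claim now follows from Theorem \ref{thm:tarski}.

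Let $Q$ be the product of the non-zero polynomials in a description of the good set by sign conditions over $\Q$. If $Q(\pi)\ne0$, then all these signs are constant near $\pi$. Points with algebraically independent coordinates are dense, so $\pi$ is good.

After a $\Q$-linear change of coordinates we can write
\[
Q=\textstyle\sum_pQ_p(\gamma)\,\psi_p,
\]
where the $Q_p\in\Q[\gamma]$ are non-zero and the $\psi_p$ are distinct ordinary monomials in $x_1,\dots,x_s$ and $v_j$, $j\in I$. Let $W$ be the Wronskian of the $\psi_p$ with respect to $D$, with $\gamma$ left indeterminate, multiplied by a power of $x_1\cdots x_n$ which clears the denominators. It is a polynomial with coefficients in $\Q[\gamma]$, and it is non-zero by Corollary \ref{cor:constants}. Let $q_1$ be one of its non-zero coefficients. Finally, choose a non-zero $q_2\in\Q[a]$ whose non-vanishing ensures that $a_{ji}\ne0$ for $(j,i)\in\mathcal D$, and that
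\begin{equation}\label{eq:distinct}
a_j-e_i\ne a_{j'}-e_{i'}\quad\text{for all }i,i',\ j\in I,\ j'\ne j.
\end{equation}
Put $q=q_0q_1q_2Q_1$.

Suppose that $q(\gamma)\ne0$, and let $\Delta(x)$ be the result of substituting $v_j=k_j(\alpha)x^{a_j}$ into $\sum_pQ_p(\gamma)\psi_p$. Since $q_1(\gamma)\ne0$, the polynomial $W$ is non-zero at some point of $X\times\R^I_{>0}$. So for one choice of $(k_j)_{j\in I}$, the substitution turns the $\psi_p$ into linearly independent functions on $X$. A change of the $k_j$ multiplies each of these functions by a positive number, so they are independent for every choice. As $Q_1(\gamma)\neq0$, the function $\Delta$ is not identically zero on $X$.

\emph{(i)} Let $u$ be an input with $\Delta(x(u))\ne0$. Keep its values and vary its durations. The non-negative tuples of durations for which $x(u)$ exists form a relatively open set. This set is connected, since the durations can be shrunk to zero one at a time, beginning with the last. By analyticity we may therefore take $u$ arbitrarily short, and such that $z(u)$ exists too.

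Put $\bar x=x(u)$ and $\bar z=z(u)$. Let $x(t)$ and $z(t)$ be the trajectories from these states under the constant input $\alpha$. They give the same germ of outputs. The point formed by $a$, $\bar x$ and the rates at $\bar x$ is good, because $\Delta(\bar x)\ne0$. So (G1) gives (i).

\emph{(ii)} By (i), $\Sigma'$ has dimension $s$ and $n$ variables. The matrix $\mu$ in \eqref{eq:mu} is invertible. Integrating, we find a monomial diffeomorphism $\phi$ of $\R^n_{>0}$ with $\phi(x(t))=z(t)$.

The affine equations of $X'$ composed with $\phi$, and the components of $h'\circ\phi-h$, have at most $M'$ terms and vanish along $x(t)$. By (G2), $\phi(X)\subseteq X'$ and $h=h'\circ\phi$ on $X$. The set $\phi(X)$ is closed in $\R^n_{>0}$, and it is open in $X'$ since the dimensions agree. As $X'$ is connected, $\phi(X)=X'$.

For $\beta\in U$, the components of
\begin{equation}\label{eq:defect}
\frac{\partial\phi}{\partial x}f_\beta-f'_\beta\circ\phi
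\end{equation}
also have at most $M'$ terms. For $\beta=\alpha$ they vanish along $x(t)$, and hence on $X$. For arbitrary $\beta$, consider $u'=u(\alpha,t)(\beta,t')$ with small $t,t'\ge0$. The states $x(u')$ and $\phi^{-1}(z(u'))$ of $\Sigma$ are close to $\bar x$. By what we have just shown, they give the same germ of outputs under the input $\alpha$. By (G3) and the inverse function theorem, they are equal. Differentiating with respect to $t'$ at $t'=0$ shows that \eqref{eq:defect} vanishes along $x(t)$. By (G2) it vanishes on $X$.

Thus $\phi$ conjugates all the flows. Since $\phi(\bar x)=\bar z$, following $u$ backwards gives $\phi(x_0)=z_0$.

\emph{(iii)} Here $\dim\Sigma'\le n=s$, so (ii) applies, with $X=\R^n_{>0}$. Write $\phi_l(x)=c_l\prod_ix_i^{\mu_{li}}$. Then
\[
\frac{f'_{\alpha,l}}{z_l}\circ\phi=\sum_i\mu_{li}\frac{f_{\alpha,i}}{x_i}.
\]
By \eqref{eq:distinct}, the functions $f_{\alpha,i}/x_i$ for different $i$ have no monomial in common. By (A3) and \eqref{eq:distinct}, the number $n_i$ of terms of $f_{\alpha,i}$ is positive. The number of terms of $f'_\alpha$ is therefore
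\[
\textstyle\sum_in_i\cdot\#\{l:\mu_{li}\ne0\}.
\]
By hypothesis this is at most $\sum_in_i$. The matrix $(\mu_{li})$ is invertible, so each of its columns, and hence each of its rows, has exactly one non-zero entry. This gives the form of $\phi$. Such a map preserves the dependence of one component on another variable. Finally, since $q_2\ne0$ at $a$, the function $f_{\alpha,i}$ depends on $x_l$ exactly when $l\to i$ is an edge.
\end{IEEEproof}

\begin{corollary}
Let $\Sigma$ be a system on the network whose parameter at some input value is generic. For almost every initial state in $X$, statements (i)--(iii) of Theorem \ref{thm:main} hold for power-law systems $\Sigma'$ of any size with the same local response.
\end{corollary}
\begin{IEEEproof}
We have $q(\gamma)\ne0$ for every $M$, and the zero sets of the countably many functions $\Delta$ have measure zero in $X$.
\end{IEEEproof}

An \emph{S-system} is a system on $\R^n_{>0}$ of the form
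\[
\dot x_i=k_ix^{a_i}-k_{n+i}x^{a_{n+i}},\qquad i=1,\dots,n.
\]

\begin{corollary}
Prescribe which variables occur in each term of an S-system, in such a way that every $x_i$ occurs in its own equation and has a path to $x_1$ in the interaction graph. Let the kinetic orders and the constant terms lie outside a suitable algebraic hypersurface, and let the other rate constants be arbitrary. Then the following holds for all initial states outside the zero set of a non-zero power-law function. Every S-system with at most $n$ variables whose first variable agrees with $x_1(t)$ on some interval $[0,\epsilon)$ has exactly $n$ variables. It arises from the given system by renumbering $x_2,\dots,x_n$ and replacing them by $c_ix_i^{\mu_i}$.
\end{corollary}
\begin{IEEEproof}
Here $N=(\mathrm{Id},-\mathrm{Id})$ and $Y=\{1\}$. Condition (A1) is clear, and (A3) and (A4) are assumed. By (A3) we can choose $R\in\A$ with $NR=\mathrm{Id}$, which gives (A2). By \eqref{eq:distinct} the given system has $2n$ terms. Apply Theorem \ref{thm:main}(iii) with $M=2n+1$. The identity $h=h'\circ\phi$ shows that $\phi_1=x_1$.
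\end{IEEEproof}

The next result places these systems within the theory of \cite{nps,np}. It applies in particular when $q(\gamma)\ne0$.

\begin{theorem}\label{thm:nash}
Let $\Sigma$ be a system on the network with rational kinetic orders, and let its parameter $\gamma$ at $\alpha$ be regular. For almost every choice of $(k_j(\alpha))_{j\in I}$ and $x_0\in X$, the system $\Sigma$ is semi-algebraically reachable and semi-algebraically observable. It is then a minimal Nash realization of its response map.
\end{theorem}
\begin{IEEEproof}
Let $F_0$ be the field of constants of $L$. By Proposition \ref{prop:integrals}, the derivations $\delta_l$ vanish on $F_0$. Since they are dual to $dx_1,\dots,dx_s$, the elements $x_1,\dots,x_s$ are algebraically independent over $F_0$. By Theorem \ref{thm:wronskian}, every finite set of ordinary monomials in $x_1,\dots,x_s$ has a non-zero Wronskian in $L$.

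The map $(x,k)\mapsto(x,(k_jx^{a_j})_{j\in I})$ is a diffeomorphism of $X\times\R^I_{>0}$. So for almost every choice, all these Wronskians and the determinant of Proposition \ref{prop:rank} are non-zero at the initial point. Then $g_1,\dots,g_s$ are algebraically independent on $X$, which gives observability. Moreover, no non-zero polynomial in $x_1,\dots,x_s$ vanishes along the trajectory under the input $\alpha$. A non-zero Nash function on the connected set $X$ satisfies an algebraic equation over $\R[x_1,\dots,x_s]$ with non-zero constant coefficient, and its zeros are zeros of this coefficient. This gives reachability. Minimality follows from Theorem \ref{thm:nps}.
\end{IEEEproof}

We end with examples which show the role of the hypotheses in Theorem \ref{thm:main}. Some initial states must be excluded, since a steady state gives a constant output. If (A4) fails, the species which have a path to $Y$ form a realization with fewer variables.

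Condition (A3) cannot be dropped. The system
\[
\dot x_1=b_1-k_1x_2^{p},\qquad\dot x_2=b_2-k_2x_1^{p'},\qquad y=x_1,
\]
comes from a network which satisfies the other three conditions. For $p,p'\notin\{-1,0\}$ it has the first integral
\[
E=b_1x_2-\frac{k_1x_2^{p+1}}{p+1}-b_2x_1+\frac{k_2x_1^{p'+1}}{p'+1}.
\]
The output map $x_1+E-E(x_0)$ gives the same response. It has more than one term, so the two systems are not monomially isomorphic.

Finally, some kinetic orders must be excluded. The mass-action system
\[
\dot x_1=k_2x_2-k_1x_1,\qquad\dot x_2=b-k_2x_2,\qquad y=x_1,
\]
comes from a network which satisfies Assumption \ref{ass}. Let $k_2>k_1$, $z_1=x_1$ and $z_2=(k_2x_2+(k_2-k_1)x_1)/k_1$. Then
\[
\dot z_1=k_1z_2-k_2z_1,\qquad\dot z_2=k_2b/k_1-k_1z_2,
\]
and $z_1=y$ for every initial state. An isomorphism must preserve $y$ and $\dot y$. So it must be the above linear map, which is not monomial.

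\section*{Conclusions}

For networks satisfying Assumption \ref{ass}, with parameters and initial states outside the exceptional sets of Theorem \ref{thm:main}, the response determines the smallest power-law realization of bounded size up to a global monomial change of variables. Without linear conservation laws, it determines the interaction graph among realizations with no more variables and terms. The results concern exact data. The proof gives no usable description of the polynomial $q$, so it does not decide whether a particular choice of small integer orders is exceptional. An explicit description of the exceptional orders, and the stability of the reconstruction under noise, remain to be studied.

\appendix
The following published results are used in the proofs.

\begin{theorem}\label{thm:ax}
\cite{ax}, \cite[Proposition 4]{rosenlicht}
Let $k\subseteq F$ be fields of characteristic zero, let $g_1,\dots,g_d\in F\setminus\{0\}$, and let $c\in k^d$ satisfy $\sum_lc_l\,dg_l/g_l=0$ in $\Omega_{F/k}$. Then $c$ is a linear combination, with coefficients in $\Z c_1+\dots+\Z c_d$, of vectors $p\in\Z^d$ for which $g_1^{p_1}\cdots g_d^{p_d}$ is algebraic over $k$.
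\end{theorem}

The result is usually stated for $c_1,\dots,c_d$ linearly independent over $\Q$, with the conclusion that each $g_l$ is algebraic over $k$. The form above follows by expanding the $c_l$ in a basis of the group $\Z c_1+\dots+\Z c_d$.

\begin{theorem}\label{thm:wronskian}
\cite{kaplansky}
Elements $g_1,\dots,g_d$ of a differential field are linearly dependent over its field of constants if and only if their Wronskian $\det(D^{i-1}g_l)_{i,l\le d}$ is zero.
\end{theorem}

\begin{theorem}\label{thm:hahn}
\cite{maclane}
The field of series with well-ordered support in a divisible ordered abelian group, and with coefficients in an algebraically closed field, is algebraically closed.
\end{theorem}

\begin{theorem}\label{thm:tarski}
(Tarski--Seidenberg, see \cite{bcr})
A subset of $\R^d$ which is defined by a first-order formula built from polynomial equations and inequalities over $\Q$ is a Boolean combination of sets defined by sign conditions on finitely many polynomials over $\Q$.
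\end{theorem}

\begin{theorem}\label{thm:nps}
\cite[Theorem 5.15]{nps}, as quoted in \cite{np}.
A Nash realization of a response map which is semi-algebraically reachable and semi-algebraically observable has the least dimension among the Nash realizations of that map.
\end{theorem}

\end{document}
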